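\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bits}{\{0,1\}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\AC}{\mathsf{AC}^0}
\newcommand{\LWE}{\mathsf{LWE}}
\newcommand{\RLWE}{\mathsf{RLWE}}
\newcommand{\Test}{\mathsf{Test}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\msb}{msb}

\title{A short proof of the quantum hardness of learning shallow circuits}
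\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arunachalam, Grilo and Sundaram showed that, under lattice assumptions, quantum computers cannot efficiently learn constant-depth classical circuits. We prove their hardness results by direct reductions that need no pseudo-random function security theorem, no cryptosystem and no quantum information theory.
\begin{enumerate}
\item \textbf{$\TC$ and $\AC$ under the uniform distribution.} Quantum (quasi-)polynomial hardness of Ring-$\LWE$ excludes (quasi-)polynomial-time weak learners for $\TC$, even with quantum membership queries. Sub-exponential hardness gives quasi-polynomial lower bounds for $\AC$; here we also cover weak learners, a case they left open. The reduction rounds a table of ring elements after a random shift and runs the learner on the result. The shift makes the acceptance probability a Lipschitz function of the table, so one inequality accounts for all the noise.
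\item \textbf{$\TC_2$ in the PAC setting.} Quantum polynomial hardness of $\LWE$ excludes polynomial-time weak quantum-PAC learners for depth-$2$ threshold circuits. The reduction runs the same test on $\LWE$ samples that carry random labels.
\end{enumerate}
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A learning algorithm sees labelled examples of an unknown function and has to predict its other values. A quantum learner may receive its examples in superposition, and this sometimes helps: Bshouty and Jackson~\cite{BJ99} used such examples to learn DNF formulas under the uniform distribution in polynomial time. Arunachalam, Grilo and Sundaram~\cite{AGS21} showed that this success does not extend to all constant-depth circuits, unless Learning with Errors over rings ($\RLWE$) is easy. They also derived the hardness of distribution-free learning of depth-$2$ threshold circuits from plain $\LWE$.

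The assumptions concern classical samples, whereas the learner makes quantum queries. Much of the proof in~\cite{AGS21}, and in the work it invokes, serves to bridge this difference. This suggests a question:
\begin{quote}
Can a quantum learner be turned directly into an algorithm for (Ring-)$\LWE$, without first proving any cryptographic construction secure?
\end{quote}
We show that it can. Our hardness proofs import only Hoeffding's inequality and the standard shallow circuits for integer arithmetic.

\subsection{Learning models}

In the \emph{uniform-distribution} model the learner receives uniform quantum examples and may also make quantum membership queries. In the \emph{PAC} model it receives only quantum examples, but must succeed under every distribution. Our lower bounds hold for improper \emph{weak} learners, whose hypothesis need only beat random guessing by $1/\poly(n)$. Section~\ref{sec:models} gives the definitions.

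\subsection{Earlier proofs}

For the uniform distribution, \cite{AGS21} start from the pseudo-random function (PRF) of Banerjee, Peikert and Rosen~\cite{BPR12}. Its security proof builds an auxiliary noisy function, shows that function to be pseudo-random, bounds the accumulated noise by Gaussian tail estimates, and argues that no queried value falls near a rounding boundary. This is lifted to superposition queries by adapting work of Zhandry~\cite{Zha12}. Finally, results on quantum information complexity show that a learner cannot predict a random function. For the PAC model, \cite{AGS21} use Regev's cryptosystem~\cite{Reg09}, two lemmas of Klivans and Sherstov~\cite{KS09}, and a comparison between real and ideal quantum examples.

\paragraph{Related work.} Arunachalam, Grilo, Gur, Oliveira and Sundaram~\cite[Section~3.1]{AGGOS21} later turned quantum learners into tests on truth tables, that is, natural properties~\cite{RR97}, by counting hypotheses. The shortest earlier route we know to the uniform-distribution results combines their test with the security proof of~\cite{BPR12}. We keep the test and replace that security proof. Recent constructions of shallow PRFs use weaker assumptions but do not give these results: the PRFs of Ding, Jain and Komargodski~\cite{DJK26} have logarithmic depth, and the weak PRFs in $\TC$ of Qian~\cite{Qia26} are analysed for classical random examples.

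\subsection{Our results}

\subsubsection{Hardness of learning \texorpdfstring{$\TC$ and $\AC$}{TC0 and AC0}}

The first two results are Theorems~\ref{thm:tc} and~\ref{thm:ac}. They contain Results~3--5 of~\cite{AGS21}, for the moduli and error distributions used there.

\begin{result}
If $\RLWE$ is hard for quantum (quasi-)polynomial time, then $\TC$ has no (quasi-)polynomial-time weak quantum learner under the uniform distribution, even with membership queries.
\end{result}

\begin{result}
If $\RLWE$ is sub-exponentially hard for quantum algorithms, then for every $\nu$ some fixed depth of $\AC$ has no such learner running in time $2^{O(\log^\nu n)}$.
\end{result}

The second bound matches the algorithm of Linial, Mansour and Nisan~\cite{LMN93} up to the dependence of $\nu$ on the depth. In~\cite{AGS21} it is obtained for bias $1/\polylog n$, and bias $1/\poly(n)$ is left open.

Here is the idea. A learner with running time $t$ and bias $\beta$ cannot approximate a random table of $8t/\beta^2$ bits. The reduction can store a table of this length, so it answers quantum queries by lookup. It remains to compare a random table with the rounding of
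\[
a\cdot(1,s_1)\otimes(1,s_2)\otimes\cdots\otimes(1,s_k),
\]
where the $s_i$ are short ring elements. Up to a small error, $\RLWE$ allows us to replace one factor at a time by fresh randomness. If all entries are shifted by a common random amount before rounding modulo $q$, an error $E$ changes the acceptance probability of \emph{any} algorithm by at most $2\norm{E}/q$. We can therefore discard the error at each step. The auxiliary noisy function, the tail estimates and the boundary event all disappear.

\subsubsection{Hardness of PAC learning \texorpdfstring{$\TC_2$}{TC0[2]}}

The third result is Theorem~\ref{thm:tc2}, which is Result~6 of~\cite{AGS21}.

\begin{result}
If $\LWE$ is hard for quantum polynomial time, then $\TC_2$ has no polynomial-time weak quantum-PAC learner.
\end{result}

We bypass the two general transfer theorems of~\cite{AGS21}, for PRFs and for cryptosystems (their Theorems~4.2 and~5.1). Since the former is their main technical theorem, Appendix~\ref{app:prf} gives a short separate proof of it, with a better bound. We do not reprove the latter.

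\paragraph{Origin of the ingredients.} Apart from the shift, our ring concepts are the one-bit functions of~\cite{BPR12,AGS21}. Lemma~\ref{lem:test} is Occam's razor~\cite{BEHW87}, applied to truth tables as in~\cite{AGGOS21} and to a fixed sample as in~\cite{DLS14}; quantum examples over a finite list already appear in~\cite{AGS21}. Hybrids that remove one factor at a time go back to Naor and Reingold~\cite{NR04}, with lattice versions in~\cite{BPR12,BLMR13}. Turning an error into the secret is the normal-form trick of~\cite{ACPS09,LPR13}. Shifting before rounding is an old device, used for instance by Saks and Zhou~\cite{SZ99}, and scaling down to $\AC$ follows Kharitonov~\cite{Kha93}. Our contribution is the direct argument assembled from these ideas, chiefly the proof of Theorem~\ref{thm:reduction}.

\subsection{Open questions}

\paragraph{Smaller modulus.} Like~\cite{AGS21}, we need a super-polynomial modulus for the uniform distribution. Is there an equally short reduction when the modulus is polynomial?

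\paragraph{Removing the ring.} Our circuits have fixed depth because ring products reduce to integer products. Can a similarly direct proof start from plain $\LWE$?

\subsection*{Organization}
Section~\ref{sec:prelim} fixes notation and the learning models. Section~\ref{sec:assumptions} states the assumptions and gives circuits for the concepts. Sections~\ref{sec:uniform} and~\ref{sec:pac} contain the reductions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and standard facts}

Logarithms have base $2$. Circuits may read literals and constants, wires may be repeated, and gates have unbounded fan-in unless we say otherwise. The class $\AC$ consists of polynomial-size constant-depth AND/OR/NOT circuits. Threshold circuits may also use majority gates; they give $\TC$, and $\TC_2$ at depth~$2$.

\begin{fact}[Hoeffding]\label{fact:hoeffding}
If $X$ is a sum of $N$ independent $\bits$-valued variables and $\gamma>0$, then each of $\Pr[X\ge\E X+\gamma N]$ and $\Pr[X\le\E X-\gamma N]$ is at most $e^{-2\gamma^2N}$.
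\end{fact}

\begin{fact}[\cite{HAB02,Vol99}]\label{fact:arith}
The sum and the product of $m$ integers of $m$ bits each are computed by threshold circuits of size $\poly(m)$ and absolute constant depth. The majority of $m$ bits is computed by a fan-in-$2$ circuit of size $\poly(m)$ and depth $O(\log m)$.
\end{fact}

\subsection{Learning models}\label{sec:models}

For $c:\bits^n\to\bits$ and a distribution $D$, a \emph{quantum example} is the state $\sum_z\sqrt{D(z)}\ket{z,c(z)}$. A \emph{membership query} is the unitary $\ket{z,b}\mapsto\ket{z,b\oplus c(z)}$.

A \emph{$(t,\beta)$-learner} for a class $\Cc$ under $D$ is a quantum algorithm that runs in time $t$ and outputs a classical description of a hypothesis $h$, which can be evaluated in time $t$. Given examples of any $c\in\Cc$, it must with probability at least $2/3$ achieve
\[
\Pr_{z\sim D}[h(z)=c(z)]\ge\tfrac12+\beta .
\]
Evaluation may be randomized or quantum, in which case this probability includes its outcome. We clock both learning and evaluation, so the time bounds hold for all oracles and descriptions. In particular, there are fewer than $2^{t+1}$ possible descriptions. The learner is \emph{weak} if $\beta=1/\poly(n)$, and is a \emph{PAC learner} if it works for every $D$.

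\section{Hardness assumptions and concept classes}\label{sec:assumptions}

A \emph{distinguisher} is a quantum algorithm that reads independent classical samples, as many as its running time permits, from one of two sources. Its \emph{advantage} is the difference between its two acceptance probabilities. A problem in dimension $d$ is \emph{hard} for a time bound if no distinguisher within that bound has advantage $1/\poly(d)$ for all large $d$.

\subsection{Learning with Errors}

\begin{definition}[$\LWE$~\cite{Reg09}]
For a secret uniform $w\in\Z_q^d$, distinguish samples $(a,\langle a,w\rangle+e)$, with $a$ uniform and $e\sim\chi$, from uniform elements of $\Z_q^d\times\Z_q$.
\end{definition}

For $\LWE$ we assume that $q\le\poly(d)$ and that $|e|\le q/4-1$ except with negligible probability. The Gaussian errors used in~\cite{AGS21} satisfy this. Write $(a,b)$ in binary as a string $x$ of $n=(d+1)\lceil\log q\rceil$ bits, and put
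\[
c_w(a,b)=1\quad\Longleftrightarrow\quad b-\langle a,w\rangle\text{ is at distance at least $q/4$ from $q\Z$.}
\]

\begin{lemma}\label{lem:depth2}
Every $c_w$ has a depth-$2$ threshold circuit of size $\poly(d)$.
\end{lemma}

\begin{proof}
We use the usual circuit for symmetric functions~\cite{HMPST93}. Modulo $q$, the value $b-\langle a,w\rangle$ equals a linear form $\ell=\sum_i\lambda_ix_i$ with integers $0\le\lambda_i<q$. So $c_w=\phi(\ell)$ for a Boolean function $\phi$ with $\phi(0)=0$, and
\[
c_w=\sum_{m=1}^{nq}\big(\phi(m)-\phi(m-1)\big)\,\mathbf 1[\ell\ge m].
\]
Rewrite each of the negative terms, say $K$ in number, as $\mathbf 1[\ell<m]-1$. Then $c_w+K$ is a sum of indicators, each of which is a majority gate on repeated literals and constants. One further majority gate tests whether the sum exceeds $K$.
\end{proof}

\subsection{Ring-LWE}\label{sec:rlwe}

Let $d$ and $q$ be powers of two, $R=\Z[X]/(X^d+1)$ and $R_q=R/qR$. Write $[u]_0$ for the constant coefficient of $u$. For an element or a list of elements of $R$, let $\norm{\cdot}$ be the sum of the absolute values of all coefficients. For lists $\mathbf u,\mathbf v$, let $\mathbf u\otimes\mathbf v$ list the products $u_iv_j$ in lexicographic order. Multiplication by $X$ permutes coefficients up to sign, so
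\begin{equation}\label{eq:submult}
\norm{\mathbf u\otimes\mathbf v}\le\norm{\mathbf u}\,\norm{\mathbf v}.
\end{equation}

Exactly half of the elements of $R_q$ are units, and they can be recognized and inverted efficiently. Indeed, the ideal $(2,X+1)$ has index $2$. Each $z$ in it satisfies $z^{d\log q}=0$, because $(X+1)^d\equiv X^d+1\pmod 2$. Every other element has the form $1-z$, with inverse $\sum_{i<d\log q}z^i$.

\begin{definition}[$\RLWE$~\cite{LPR10}]
For a secret uniform $w\in R_q$, distinguish samples $(a,aw+e)$, with $a$ uniform and $e\sim\chi$, from uniform elements of $R_q\times R_q$.
\end{definition}

For $\RLWE$ we fix a constant $\delta\in(0,1]$ and assume that $\chi$ is an efficiently samplable distribution on $R$, with
\begin{equation}\label{eq:params}
d^{\delta}\le\log q\le\poly(d),\qquad \E_{e\sim\chi}\norm e\le B\le\poly(d).
\end{equation}
This covers the parameters of~\cite{AGS21}. A centered Gaussian with standard deviation at most $r$ per coefficient allows $B=dr$. The moduli chosen in the proofs of their Theorems~4.4 and~4.6 are powers of two with $\log q=\Theta(d^c)$ and $\log q=\Theta(d^{1/\eta}\log d)$, for constants $0<c<1$ and $\eta>2$.

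\subsection{Shifted subset products}

For $m\in\Z_q$, let $\msb(m)$ be $1$ if $m\in\{q/2,\dots,q-1\}$ and $0$ otherwise. Let $\F_k$ be the class of functions
\[
f(x)=\msb\Big(\rho+\Big[a\prod_{i=1}^k s_i^{x_i}\Big]_0\Big),\qquad \rho\in\Z_q,\quad a,s_1,\dots,s_k\in R_q .
\]
For any $n\ge k$, we regard them as functions on $\bits^n$ that ignore the last $n-k$ bits.

\begin{lemma}\label{lem:circuits}
Let $k\le d$. Every $f\in\F_k$ has a threshold circuit of size $\poly(d)$ and absolute constant depth $\Delta$. For each fixed $0<\varepsilon<1$, it also has an AND/OR/NOT circuit of size $\poly(d)\,2^{d^\varepsilon}$ and depth $O(1/\varepsilon)$.
\end{lemma}

\begin{proof}
We use Kronecker substitution. Lift $a$ and the $s_i$ to polynomials of degree less than $d$ with coefficients in $\{0,\dots,q-1\}$, and expand $a\prod_is_i^{x_i}=\sum_jg_jX^j$ in $\Z[X]$. The $g_j$ are nonnegative and sum to less than $M=(dq)^{k+1}$, a power of two. They are therefore the base-$M$ digits of the integer $a(M)\prod_is_i(M)^{x_i}$. Each factor has $\poly(d)$ bits, all of them constants or literals. Since $X^d=-1$ in $R$, we have
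\[
f(x)=\msb(\rho+g_0-g_d+g_{2d}-\cdots).
\]
So one iterated product and one iterated sum, in two's complement, compute $f$. Fact~\ref{fact:arith} gives the first circuit.

By the same fact, $f$ has a fan-in-$2$ circuit of size $\poly(d)$ and depth $O(\log d)$. Cut it into $O(1/\varepsilon)$ slabs of depth at most $\varepsilon\log d$. Each gate depends on at most $d^\varepsilon$ wires entering its slab, and we replace it by a DNF in those wires.
\end{proof}

\section{Tables vs.\ quantum learning}\label{sec:uniform}

We first turn a learner into a test on tables $y\in\bits^N$, where $N=2^k$. Entry $y_i$ labels a set $Z_i\subseteq\bits^n$, in one of two ways:
\begin{itemize}
\item[(U)] $Z_i$ consists of all strings with the $k$-bit prefix $i$;
\item[(P)] $Z_i=\{z_i\}$, for a given list of distinct points $z_i$.
\end{itemize}
Let $D$ be uniform on $\bigcup_iZ_i$. A concept \emph{fits} $y$ if it equals $y_i$ on $Z_i$ for every $i$.

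\begin{lemma}\label{lem:test}
Suppose that $\Cc$ has a $(t,\beta)$-learner under $D$, with membership queries allowed in case~\textup{(U)}, and that $N\ge8t/\beta^2$. Then a quantum algorithm $\Test$, running in time $tN\poly(n)$,
\begin{enumerate}
\item accepts $y$ with probability at least $0.6$ if some $c\in\Cc$ fits $y$;
\item accepts a uniformly random $y$ with probability at most $0.1$.
\end{enumerate}
\end{lemma}

\begin{proof}
A reversible lookup in a classical list of length $N$ costs $N\poly(n)$ gates. In case~(U), looking up $y_i$ answers a membership query, and a query on the uniform superposition yields an example. In case~(P), prepare $N^{-1/2}\sum_i\ket{i}\ket{z_i,y_i}$ by lookup and erase the first register by the reverse lookup $z_i\mapsto i$. $\Test$ runs the learner with these oracles and obtains $h$. It then evaluates $h$ at an independent uniform point of each $Z_i$, and accepts if at least $(1+\beta)N/2$ of the values agree with $y$.

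If $c$ fits $y$, the oracles are exactly those of $c$. With probability at least $2/3$ we get an $h$ whose expected number of agreements is at least $(\frac12+\beta)N$. By Fact~\ref{fact:hoeffding}, such an $h$ fails with probability at most $e^{-\beta^2N/2}\le e^{-4t}$, and $\frac23(1-e^{-4})>0.6$.

If $y$ is uniform, the agreements of any \emph{fixed} $h$ are independent fair bits, so it passes with probability at most $e^{-4t}$. Hence
\[
\Pr[\text{accept}]\le\sum_h\E_y\Pr[h\text{ passes on }y]\le2^{t+1}e^{-4t}<0.1.\qedhere
\]
\end{proof}

We can now give the whole reduction from $\RLWE$.

\begin{theorem}\label{thm:reduction}
Suppose that $\F_k$, on $n\ge k$ bits, has a $(t,\beta)$-learner under the uniform distribution with membership queries, and that
\[
2^k\ge8t/\beta^2,\qquad q\ge8k(B+2)^k .
\]
Then $\RLWE$ has a distinguisher with advantage at least $1/(8k)$ and running time $t\,2^k\poly(n,d)$.
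\end{theorem}

\begin{proof}
To \emph{test} a list $Y\in R_q^N$, draw one uniform $\rho\in\Z_q$ and run $\Test$, in case~(U), on the bits $\msb(\rho+[Y_i]_0)$. Let $P(Y)$ be the acceptance probability. Adding an integer $m$ to $[Y_i]_0$ changes the $i$th bit for at most $2|m|$ values of $\rho$. By a union bound,
\begin{equation}\label{eq:lip}
|P(Y+E)-P(Y)|\le2\norm E/q\qquad\text{for every }E\in R^N.
\end{equation}

Let $s_1,\dots,s_k\sim\chi$ be independent. For $0\le j\le k$, put
\[
S_j=(1,s_{j+1})\otimes\cdots\otimes(1,s_k),\qquad p_j=\E\,P(\mathbf u\otimes S_j),
\]
where $\mathbf u$ is an independent uniform list of $2^j$ elements of $R_q$, and $S_k=(1)$. For $j=0$ the tested bits are always the truth table of a member of $\F_k$, and for $j=k$ they are uniform. Lemma~\ref{lem:test} gives $p_0-p_k\ge1/2$.

The distinguisher picks a uniform $j\in\{1,\dots,k\}$ and reads samples $(a_i,b_i)$ for $0\le i\le2^{j-1}$. It rejects unless $a_0$ is a unit. Otherwise it computes
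\[
u_i=-a_i/a_0,\qquad v_i=b_i+b_0u_i\qquad(1\le i\le 2^{j-1}),
\]
samples $S_j$, and tests $Y=(u_1,v_1,u_2,v_2,\dots)\otimes S_j$.

Fix $j$ and a unit $a_0$. If the samples are uniform, then so is the list $(u_1,v_1,u_2,v_2,\dots)$, and the acceptance probability is $p_j$. Suppose instead that $b_i=a_iw+e_i$. Then $v_i=e_0u_i+e_i$. Letting $e_0$ play the role of $s_j$, and writing $\mathbf u=(u_i)_{i\ge1}$ and $\mathbf e=(e_i)_{i\ge1}$, we get
\[
Y=\mathbf u\otimes S_{j-1}\;+\;\mathbf e\otimes(0,1)\otimes S_j ,
\]
with $\mathbf u$ uniform and independent of $S_{j-1}$. By~\eqref{eq:submult} and independence, the second term has expected norm at most $2^{j-1}B(1+B)^{k-j}\le(B+2)^k$. By~\eqref{eq:lip} and the bound on $q$, the acceptance probability is at least $p_{j-1}-1/(4k)$.

In both cases $a_0$ is a unit with probability $1/2$. Averaging over $j$, the advantage is at least
\[
\frac12\Big(\frac{p_0-p_k}{k}-\frac1{4k}\Big)\ge\frac1{8k}.
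\]
Apart from one call to $\Test$, the work is $O(2^k)$ ring operations and at most $k$ draws from $\chi$.
\end{proof}

Given a weak learner, we always take $k=\lceil\log(8t/\beta^2)\rceil$, so that the distinguisher runs in time $t^2\poly(n,d)$. In each application below, $k\le n$ and $k=O(d^{\delta/2})$. For large $d$ this gives $k\le d$ and, by~\eqref{eq:params}, $q\ge8k(B+2)^k$. Thus Lemma~\ref{lem:circuits} and Theorem~\ref{thm:reduction} apply, and the advantage is at least $1/(8d)$.

\subsection{Hardness of learning \texorpdfstring{$\TC$}{TC0}}

\begin{theorem}\label{thm:tc}
Assume~\eqref{eq:params}, and suppose that $\RLWE$ is hard for polynomial (respectively, quasi-polynomial) time. Then, for some constant $C$, threshold circuits of depth $\Delta$ and size $n^C$ have no polynomial-time (respectively, quasi-polynomial-time) weak learner under the uniform distribution, even with membership queries.
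\end{theorem}

\begin{proof}
Take $n=d$. By Lemma~\ref{lem:circuits}, a single constant $C$ makes this circuit class contain $\F_k$ for all $k\le d$. A learner of the stated kind has $k\le\polylog d$, and the resulting time $t^2\poly(d)$ is polynomial (respectively, quasi-polynomial).
\end{proof}

The constants $\Delta$ and $C$ are fixed before the learner is chosen. The theorem therefore also covers learners whose running time depends on the circuit size, the issue discussed in~\cite[Section~1.5]{AGS21}.

\begin{remark}
Theorem~4.4 of~\cite{AGS21} is phrased with the same bound $O(t)$ for the learner and the distinguisher, where $t(n)=n^{g(n)}\le2^{\polylog n}$. Rescaling recovers this form. Suppose that one $O(t)$-time weak learner handles all polynomial-size $\TC$ circuits. If $g$ were bounded on infinitely many $n$, then for those $n$ every table of length $2^k$ would be fitted by a polynomial-size DNF, contradicting Lemma~\ref{lem:test}. So $g\to\infty$. Now take $n=\lfloor d^{1/3}\rfloor$. For large $d$ with $g(n)\le g(d)$, the distinguisher takes time $t(d)^{2/3}\poly(d)\le t(d)$. This covers all large $d$ when $g$ is nondecreasing, as it is for the usual time bounds. For arbitrary $g$ it covers infinitely many $d$ of the form $2^{3^i}$.
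\end{remark}

\subsection{Hardness of learning \texorpdfstring{$\AC$}{AC0}}

\begin{theorem}\label{thm:ac}
Assume~\eqref{eq:params}, and suppose that $\RLWE$ is hard for time $2^{d^\delta}$. Then, for every $\nu\ge1$, AND/OR/NOT circuits of depth $O(\nu/\delta)$ and size $n^2$ have no $2^{O(\log^\nu n)}$-time weak learner under the uniform distribution, even with membership queries.
\end{theorem}

\begin{proof}
Take $\varepsilon=\delta/(2\nu)$ and $n=2^{\lceil d^\varepsilon\rceil}$. By Lemma~\ref{lem:circuits}, for large $d$ this circuit class contains $\F_k$ for all $k\le d$. A learner of the stated kind has $k=O(\log^\nu n)=O(d^{\delta/2})$. The resulting time is $t^2\poly(n,d)=2^{O(d^{\delta/2})}$, which is less than $2^{d^\delta}$ for large $d$.
\end{proof}

Taking $\delta=1/(2\eta)$ gives Theorem~4.6 and Corollary~4.7 of~\cite{AGS21}, since $\nu$ is arbitrary.

\section{Random labels vs.\ quantum-PAC learning}\label{sec:pac}

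A PAC learner has to work on any list of points we choose, so we can give it the $\LWE$ samples themselves, each modified to carry a random label.

\subsection{Hardness of learning \texorpdfstring{$\TC_2$}{TC0[2]}}

\begin{theorem}\label{thm:tc2}
If $\LWE$ in dimension $d$ is hard for polynomial time, then $\TC_2$ on $O(d\log d)$ input bits has no polynomial-time weak quantum-PAC learner.
\end{theorem}

\begin{proof}
Given such a learner, let $N=\poly(d)$ be a power of two with $N\ge8t/\beta^2$. Read $N$ samples $(a_i,b_i)$. Reject if two of the $a_i$ coincide, which has probability at most $N^2/q^d=o(1)$. Otherwise draw a uniform $y\in\bits^N$ and run $\Test$ on $y$, in case~(P), with the points
\[
z_i=\big(a_i,\;b_i+y_i\lfloor q/2\rfloor\bmod q\big).
\]
Suppose the samples are $\LWE$ samples with secret $w$. With probability $1-o(1)$ all errors have absolute value at most $q/4-1$, and then $c_w(z_i)=y_i$ for every $i$. By Lemmas~\ref{lem:depth2} and~\ref{lem:test}, we accept with probability at least $0.6-o(1)$. If the samples are uniform, the list $(z_i)$ is independent of $y$, so we accept with probability at most $0.1$. This is a polynomial-time distinguisher with advantage at least $1/2-o(1)$.
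\end{proof}

\appendix

\section{Pseudo-random functions vs.\ quantum learning}\label{app:prf}

This appendix is not used above. It proves Theorem~4.2 of~\cite{AGS21}, which applies to any function family and counts queries separately from time. Their proof takes the learner to attain its bias $\beta$ with certainty and requires $\beta\ge2\sqrt{kT/2^k}$. We need the bias only on average, and we remove the factor $k$. The argument is the polynomial method~\cite{BBC01} applied to influences, as in~\cite{Shi00}.

\begin{theorem}
Let $\F$ be a family of functions $\bits^k\to\bits$. Suppose that a time-$t$ learner uses at most $T$ membership queries and uniform examples in total, and that for every $f\in\F$ we have $\Pr[h(x)=f(x)]\ge\frac12+\beta$ over its output $h$ and a uniform $x$. If $\beta\ge2\sqrt{T/2^k}$, then an $O(t)$-time algorithm with quantum oracle access distinguishes a random member of $\F$ from a uniformly random function with advantage at least $\beta/2$.
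\end{theorem}

\begin{proof}
Run the learner, preparing each example with one query, and accept if $h(x)=f(x)$ at a uniform $x$. It suffices to show that a uniformly random $f$ is accepted with probability at most $\frac12+\sqrt{T/2^k}$.

Put $\sigma_x=(-1)^{f(x)}$. The query unitary is an affine function of these signs. With measurements deferred, the learner's final state is therefore
\[
\psi=\sum_{|S|\le T}\Big(\prod_{x\in S}\sigma_x\Big)v_S
\]
for fixed vectors $v_S$, and $\sum_S\norm{v_S}_2^2=1$ by Parseval's identity. The weights $w_x=\sum_{S\ni x}\norm{v_S}_2^2$ thus satisfy $\sum_xw_x\le T$.

Fix $x$ and write $\psi=\varphi+\sigma_x\varphi'$, where $\varphi$ and $\varphi'$ do not depend on $\sigma_x$. Then $\E\norm\varphi_2^2\le1$ and $\E\norm{\varphi'}_2^2=w_x$. Let $M_x$ be the observable, of norm at most $1$ and independent of $f$, whose expectation is that of $(-1)^{h(x)}$. Averaging over $\sigma_x$ and applying Cauchy--Schwarz,
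\[
\Pr[h(x)=f(x)]-\tfrac12=\tfrac12\,\E\big[\sigma_x\langle\psi,M_x\psi\rangle\big]=\operatorname{Re}\E\langle\varphi,M_x\varphi'\rangle\le\sqrt{w_x}.
\]
By concavity, the average of $\sqrt{w_x}$ over $x$ is at most $\sqrt{T/2^k}$.
\end{proof}

\end{document}
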